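# Global Minima of Regularized Deep Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** With weight decay, a linear autoencoder performs PCA. We determine what replaces this fact for ReLU networks of depth $L$ and unrestricted width. For every data distribution, we prove that weight decay of strength $\lambda$ charges the network for the information between the noise levels $2\lambda$ and $\lambda e^L$. For Gaussian data with any covariance, this gives the minimum loss up to a universal constant. For $n$ samples from a $k$-dimensional manifold with a global chart, it settles, up to constants in the exponents, when weight decay recovers the intrinsic dimension. If $\lambda^{1/L}<1/e$ and $n^{1/L}>ek$, then at every global minimum all but boundedly many layers are close to partial isometries of rank $k$. Both conditions are of the correct order. In particular, for large $k$ the critical depth for $n$ samples is $(1+o(1))\log n/\log k$. The same results hold for regression, and prove the rank recovery predicted by Jacot (2023a).

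## 1. Introduction

Let $X$ be a random point of $\mathbb R^m$ with finite variance. Its law may be a population or an empirical distribution. A network of depth $L$ is a map

$$f_\theta=T_L\circ\rho\circ T_{L-1}\circ\cdots\circ\rho\circ T_1,\qquad T_\ell(x)=W_\ell x+b_\ell,$$

where $\rho$ is the coordinatewise ReLU and the hidden widths are arbitrary. Given a target $Y\in\mathbb R^{m'}$ of finite variance, its regularized loss is

$$\mathcal L(\theta)=\mathbb E|Y-f_\theta(X)|^2+\lambda\|\theta\|^2,\qquad \|\theta\|^2=\sum_{\ell=1}^L\|W_\ell\|^2 .$$

Matrix norms are Frobenius norms, and biases are not penalized. The network is an *autoencoder* when $Y=X$. We impose no bottleneck, so any low-dimensional code must come from the penalty.

Kunin et al. (2019) solved the linear case with two layers. The minima keep the principal directions of variance above $\lambda$, the decoder is the transpose of the encoder, and $\lambda$ acts as the noise variance of probabilistic PCA (pPCA). Autoencoders are used in practice because they are deep and nonlinear, and the hope is that they find the intrinsic dimension of curved data.

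There is a reason to doubt this. One ReLU neuron can carry the digits of many numbers, and a wide decoder can memorize a training set. A network can therefore have small error while the rank of its Jacobian is unrelated to the dimension of the data.

In this paper, we determine when weight decay rules out these two alternatives. The main idea is to follow a likelihood through the network in place of a Jacobian. Injecting suitable Gaussian noise turns any network into a generative model, and the resulting loss of log-likelihood is bounded by the weight decay penalty.

### 1.1 Related work

In a deep linear network, weight decay is equivalent to a Schatten penalty on the product of the weights (Dai et al., 2021; see also Kamber & Parhi, 2026). Timor et al. (2023) showed by rescaling layers that very deep ReLU networks favor weights of small stable rank. Kvalheim & Sontag (2023) studied which manifolds an autoencoder with a prescribed bottleneck can reconstruct.

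The closest work is that of Jacot (2023a). He bounded the cost per layer of representing a fixed function exactly, as $L\to\infty$, between its Jacobian rank and its bottleneck rank. Ongie & Parhi (2026) extend the lower bound to Lipschitz functions. For finite data, Jacot showed that minimizers collapse to rank one at large depth, and that interpolants of bottleneck rank exactly one become expensive as $n$ grows. He predicted that the true rank is recovered at intermediate depths, and left this open. Jacot (2023b) proved that the weights are close to partial isometries *provided* the learned function has a Jacobian of the right rank, with pseudo-determinant bounded below. We need no hypothesis on the learned function.

Our layer inequality is a one-step, dimension-free relative of Ruelle's (1978) entropy inequality and of the data-rate theorem of control (Nair & Evans, 2004). It uses the mixture form of the rate-distortion function (Rose, 1994). Noise has been used to relate networks to information by Hinton & van Camp (1993), Achille & Soatto (2018), and Goldfeld et al. (2019). Packing several numbers into the digits of one is classical (Shannon, 1949).

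### 1.2 Our contributions

- In Section 2, we compute the cost of sending data through a network in analog and in digital form.
- In Section 3, we bound the loss of every network below by a difference of two nonlinear pPCA likelihoods (the Information Theorem).
- In Section 4.1, we find the minimum loss on Gaussian data up to a universal constant, for all covariances, depths and $\lambda$ (the Spectrum Theorem).
- In Sections 4.2 and 4.3, we locate the regime in which minimizers recover the intrinsic dimension from samples, and describe their weights there (the Dimension and Frame Theorems).
- In Section 5, we draw consequences for PCA, the choice of depth, and the information bottleneck.

## 2. Regularized Deep Autoencoders

### 2.1 Regularization and symmetry

We use three consequences of the homogeneity of $\rho$ and the freedom of the biases.

(a) Let $P=\prod_\ell\|W_\ell\|$. Then $\mathrm{Lip}(f_\theta)\le P\le(\|\theta\|^2/L)^{L/2}$. If $P>0$, the layers can be rescaled, without changing $f_\theta$, so that $\|\theta\|^2=LP^{2/L}$. A shallow network $c_0+\sum_i c_i\rho(w_i\cdot x+b_i)$ can be rescaled neuron by neuron so that $P=\sum_i|c_i||w_i|$.

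(b) Rigid motions of the input and output are free. So is a common change of units, $f\mapsto \Delta f(\cdot/\Delta)$ with $\Delta>0$, which affects only the biases.

(c) Squared norms add when networks of equal depth run in parallel. On bounded inputs, depths and squared norms add when networks run in series. For this, shift the intermediate output into the positive orthant and undo the shift with the next bias.

### 2.2 Analog and digital codes

A single coordinate can be passed through $L$ weights equal to one. With a large bias the error is arbitrarily small, and the cost is $L$. We call this the *analog code*. The *digital code* lets several coordinates share one neuron.

**Lemma 2.1 (Packing).** *Let $L\ge4$ and $0<\delta<1$, and let $Z$ be a random vector in $\mathbb R^p$. For integers $q_j\ge2$, put $Q=\prod_j q_j$, and let $\Pi$ be the nearest-point projection onto the box $B=\prod_j[0,q_j-1]$. There is a network $F:\mathbb R^p\to B$ of depth $L$ with*

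$$\|\theta\|^2\le L\,(8Q^2/\delta)^{2/L},\qquad \mathbb P\big(|F(Z)-\Pi Z|_\infty>1\big)\le p\delta .$$

*Proof.* By averaging, there is $u\in[0,1)$ such that, with probability at least $1-p\delta$, every $Z_j+u$ has fractional part at least $\delta$. With $\chi(v)=\rho(v)-\rho(v-1)$, define

$$d_j(z)=\sum_{i=1}^{q_j-1}\chi\Big(\frac{z_j+u-i}{\delta}\Big),\qquad N(z)=\sum_j d_j(z)\prod_{i<j}q_i .$$

On this event $d_j(Z)$ is $\lfloor Z_j+u\rfloor$ clipped to $[0,q_j-1]$, so it is within one of $(\Pi Z)_j$. The encoder $N\ge0$ is a shallow network with $P\le2Q/\delta$.

Let $G:\mathbb R\to B$ send each integer in $[0,Q-1]$ to its vector of digits. Extend it linearly between integers and by constants outside the interval. Each step from one integer to the next raises exactly one digit by one, and the total decrease of the digits is at most their total increase. So the curve $G$ has length at most $2Q$, and the norms of its changes of slope sum to at most $4Q$. Hence $G$ is a shallow network with $P\le4Q$.

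Join $N$ to $G$ by $L-4$ weights equal to one, and apply (a). ∎

Thus a chain of single neurons carries on the order of $L$ bits at cost $O(L)$. The next section shows that no network does better by more than a constant factor.

## 3. Bayesian Models

The pPCA model of Tipping & Bishop (1999) is $x=z+\varepsilon$, where $z$ is a low-rank Gaussian and $\varepsilon\sim\mathcal N(0,tI)$. We let $z$ have an arbitrary law $\nu$, as it would under an unrestricted nonlinear decoder. Define

$$\Lambda_t^\nu(x)=-2\log\int e^{-|x-z|^2/2t}\,d\nu(z),\qquad \Phi_t(X)=\inf_\nu\ \mathbb E\,\Lambda_t^\nu(X).$$

Up to a normalizing constant, $\Phi_t$ is twice the negative log-likelihood of the best such model. It is also the rate-distortion Lagrangian, so it measures the information in $X$ at noise level $t$. Note that $0\le\Phi_t(X)\le\mathbb E|X|^2/t$.

Throughout this section, each copy of $\rho$ may be replaced by an arbitrary 1-Lipschitz map.

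**Theorem 3.1 (Information Theorem).** *For every pair $(X,Y)$, every network of depth $L$, and every $t>0$,*

$$\mathcal L(\theta)\ \ge\ \lambda\,\big[\Phi_{t+\lambda}(Y)-\Phi_{te^L}(X)\big].$$

This follows from a pointwise statement. For a matrix $W$ with singular values $s_i$, set

$$H_\tau(W)=\sum_i(\tau+\log s_i^2)_+ .$$

Since $(\log v)_+\le v/e$, we have

$$H_\tau(W)\le e^{\tau-1}\|W\|^2. \tag{1}$$

**Proposition 3.2.** *Fix a network, a law $\nu$, numbers $t,t'>0$, and real numbers $\tau_1,\dots,\tau_L$ with sum $\tau$. There is a law $\nu'$ such that, for all $x$ and $y$,*

$$\Lambda^{\nu'}_{t+t'}(y)\le\Lambda^\nu_{te^\tau}(x)+\frac{|y-f_\theta(x)|^2}{t'}+\sum_\ell H_{\tau_\ell}(W_\ell).$$

*Proof.* If $\psi$ is 1-Lipschitz, then the pushforward law satisfies $\Lambda_t^{\psi_*\nu}(\psi(x))\le\Lambda_t^\nu(x)$. So activations cost nothing.

For an affine layer, let $S$ be obtained from $WW^\top$ by raising every eigenvalue below one to one. Then

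$$S\succeq I,\qquad W^\top S^{-1}W\preceq I,\qquad \log\det S=H_0(W).$$

Let $\mu$ be the law of $Wz+b+\xi$, where $z\sim\nu$ and $\xi\sim\mathcal N(0,S-I)$ are independent. The Gaussian integral

$$\mathbb E\,e^{-|v-\xi|^2/2}=(\det S)^{-1/2}e^{-v^\top S^{-1}v/2},$$

applied to $v=W(x-z)$, gives $\Lambda_1^\mu(Wx+b)\le\Lambda_1^\nu(x)+H_0(W)$. After rescaling the input and output, this says that layer $\ell$ divides the noise level by $e^{\tau_\ell}$ at cost $H_{\tau_\ell}(W_\ell)$.

Composing the layers gives a law $\nu'$, independent of $x$, with

$$\Lambda_t^{\nu'}(f_\theta(x))\le\Lambda^\nu_{te^\tau}(x)+\sum_\ell H_{\tau_\ell}(W_\ell).$$

To finish, use the Cauchy–Schwarz inequality

$$\frac{|y-z|^2}{t+t'}\le\frac{|y-f_\theta(x)|^2}{t'}+\frac{|f_\theta(x)-z|^2}{t}$$

inside the integral against $\nu'$. ∎

*Proof of Theorem 3.1.* Take $t'=\lambda$ and all $\tau_\ell=1$. Apply (1), take expectations, and minimize over $\nu$. ∎

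For Gaussian data, the best nonlinear model is ordinary pPCA. The resulting formula is the classical reverse water-filling, which we verify in the Appendix.

**Lemma 3.3.** *If $X$ is Gaussian with covariance eigenvalues $\sigma_i^2$, then $\Phi_t(X)=\sum_i\varphi(\sigma_i^2/t)$, where $\varphi(v)=v$ for $v\le1$ and $\varphi(v)=1+\log v$ for $v\ge1$.*

For a Gaussian of rank $k$, take $Y=X$ and $t=\sqrt\lambda$, and let $\lambda\to0$. The bracket in Theorem 3.1 tends to $kL$, the cost of the analog code. The constant in the theorem is therefore sharp at every depth.

## 4. Loss Landscapes

### 4.1 The minimum loss

**Theorem 4.1 (Spectrum Theorem).** *Let $Y=X$ be Gaussian with covariance $\Sigma$ and eigenvalues $\sigma_1^2\ge\dots\ge\sigma_m^2$. For any $L\ge1$ and $\lambda>0$, put*

$$A=\sum_i\min\Big\{L,\ \log\Big(1+\frac{\sigma_i^2}{\lambda}\Big)\Big\},\qquad M=\min\{\operatorname{tr}\Sigma,\ \lambda(L+A)\}.$$

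*Then the infimum of the loss over ReLU networks of depth $L$ and all widths satisfies*

$$M/25\ \le\ \inf\mathcal L\ \le\ 300\,M .$$

The network attaining the upper bound treats each principal direction in one of three ways.

| Variance | Code | Order of the loss |
|---|---|---|
| $\sigma^2\le\lambda$ | discarded | $\sigma^2$ |
| $\lambda<\sigma^2<\lambda e^{\Theta(L)}$ | digital | $\lambda\log(1+\sigma^2/\lambda)$ |
| $\sigma^2\ge\lambda e^{\Theta(L)}$ | analog | $\lambda L$ |

The middle row has no counterpart in a linear network.

*Proof.* By (b), assume that $\lambda=1$ and that $X$ is centered with independent coordinates of variances $u_i$. Write $a_i=\min\{L,\log(1+u_i)\}$.

*Lower bound.* Theorem 3.1 with $t=1$ and Lemma 3.3 give

$$\mathcal L\ge\sum_i\int_{\log2}^L\min\{1,u_ie^{-s}\}\,ds .$$

Let $J_i$ be the integral of the same function over $[0,L]$. A shift by $\log 2$ changes the integrand by at most a factor of two, and the integrand is nonincreasing. So the $i$th term is at least $\tfrac12(1-\log2)J_i\ge J_i/7$. We also have

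$$J_i\ge\min\{L,(\log u_i)_+\},\qquad J_i\ge(1-e^{-1})\min\{1,u_i\}.$$

Since $\log(1+u)\le(\log u)_++\min\{1,u\}$, these imply $a_i\le2.6J_i$. Hence $\mathcal L\ge A/20$.

If $\|\theta\|^2\le L/4$, then $\mathrm{Lip}(f_\theta)\le\frac12$ by (a). The standard deviation of $f_\theta(X)$ is then at most half that of $X$, so the error is at least $\operatorname{tr}\Sigma/4$. In all cases $\mathcal L\ge\frac14\min\{\operatorname{tr}\Sigma,L\}$. Combining the two bounds gives $M\le24\mathcal L$.

*Upper bound.* The zero network has loss $\operatorname{tr}\Sigma$. We build a second network from parallel parts.

Discard each coordinate with $u_i\le1$, at cost $u_i\le2a_i$. Among the others, use the analog code when $a_i\ge L/24$, at cost arbitrarily close to $L\le24a_i$.

The remaining coordinates have $\log2<a_i<L/24$, which forces $L\ge17$. Divide them greedily into groups with $\sum a_i\le L/12$. Every group but the last has $\sum a_i>L/24$, and each group has $p\le L/8$ members.

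Apply Lemma 2.1 to each group, with the box translated to $\prod_i[-\lceil u_i\rceil,\lceil u_i\rceil]$ and with $\delta=Q^{-2}$. Here $q_i\le2u_i+3\le(1+u_i)^3$, so $Q\le e^{L/4}$. The squared norm is therefore at most $8^{2/17}e^2L\le9.5L$.

Clipping a coordinate has mean squared error at most $\mathbb EX_i^4/u_i^2=3$, and the box has diameter at most $Q$. The error of the group is thus at most

$$2\cdot3p+2(p+p\delta Q^2)=10p .$$

Each group costs at most $11L$ in total. Summing over all parts gives $\inf\mathcal L\le11L+264A$. ∎

### 4.2 The learned dimension

We now turn to curved data and finite samples. Fix a pair $(X,Y)$ and an integer $k\ge1$ with the following properties.

- **(A1)** $X$ is bounded and $Y=h(g(X))$, where $g:\mathbb R^m\to\mathbb R^k$ and $h:\mathbb R^k\to\mathbb R^{m'}$. Each of $g$ and $h$ is smooth, or continuous and piecewise linear with finitely many pieces.
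- **(A2)** $\mathbb P(|Y-y|\le r)\le Cr^k$ for all $y$ and $r>0$.

For an autoencoder, these hold when $X$ has bounded density on a compact subset of a chart of a smooth $k$-dimensional submanifold.

Let $\mathcal L_n$ be the loss on $n$ independent samples. We let $L\to\infty$ with

$$\lambda=e^{-\beta L},\qquad n=\lceil\gamma^L\rceil$$

for fixed $\beta>0$ and $\gamma>1$. Constants $C$ may depend on the distribution and on fixed parameters such as $\beta$ and $\gamma$. They never depend on $L$, $\theta$ or the widths.

Call $\theta$ a *near-minimizer* if $\mathcal L_n(\theta)\le\inf\mathcal L_n+\lambda$, with the infimum taken over all widths. This includes every global minimizer of a sufficiently wide architecture. An analog code of dimension $r$ has $\|\theta\|^2/L=r$, so we regard this ratio as the learned dimension.

**Theorem 4.2 (Dimension Theorem).** *Put $b=\min\{\beta,1\}$. With probability tending to one, every near-minimizer satisfies*

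$$\frac{\|\theta\|^2}{L}\ \ge\ \max\Big\{1,\ \min\big\{kb\,e^{1-b},\ \gamma/e\big\}\Big\}-o(1)$$

*and*

$$\frac{\|\theta\|^2}{L}\ \le\ \min\Big\{k,\ \ e^{1+4\beta}(1+2\beta k),\ \ e\gamma(1+18\log\gamma)\Big\}+o(1).$$

*If $k\ge2$, then also $\|\theta\|^2/L\le k-2+e^{6\beta}+o(1)$.*

Up to universal constants and a logarithm in the last term, the learned dimension is

$$\min\Big\{k,\quad 1+\frac{k\log(1/\lambda)}{L},\quad n^{1/L}\Big\}.$$

The three terms come from the analog code, the digital code, and memorization. When $\beta>1$ and $\gamma>ek$, the two bounds meet at exactly $k$.

The proof uses two lemmas proved in the Appendix. The first is essentially due to Barron (1993) and Klusowski & Barron (2018).

**Lemma 4.3.** *Let $u$ be a vector-valued function in the Sobolev space $H^s(\mathbb R^r)$, with $s>r/2+2$. On any fixed ball, $u$ is a uniform limit of shallow networks with $P\le C\|u\|_{H^s}$.*

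**Lemma 4.4.** *Fix $c\ge1$ and $0<\alpha<\beta$ with $ce^\alpha<\gamma$. With probability tending to one, every network with $\|\theta\|^2\le cL$ and mean squared training error at most $\lambda L^2$ satisfies*

$$\mathbb P\big(|Y-f_\theta(X)|^2\le e^{-\alpha L}\big)\ge\tfrac12. \tag{2}$$

Accuracy on half of the population already constrains the singular values of the layers.

**Proposition 4.5.** *Suppose a network with arbitrary 1-Lipschitz activations satisfies (2). Whenever $\tau=\sum_\ell\tau_\ell\le\alpha L$,*

$$\sum_\ell H_{\tau_\ell}(W_\ell)\ge k\tau-C. \tag{3}$$

*Proof.* Let $|X|\le R$. Apply Proposition 3.2 with $t=t'=e^{-\tau}$ and with $\nu$ the point mass at zero. On the event in (2),

$$\Lambda_{2t}^{\nu'}(Y)\le R^2+1+\sum_\ell H_{\tau_\ell}(W_\ell).$$

On the other hand, (A2) gives, for every $z$,

$$\mathbb E\,e^{-|Y-z|^2/4t}=\int_0^\infty\mathbb P(|Y-z|^2\le4ts)\,e^{-s}\,ds\le Ct^{k/2}.$$

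Integrating against $\nu'$ gives $\mathbb E\exp(-\frac12\Lambda_{2t}^{\nu'}(Y))\le Ce^{-k\tau/2}$. Restrict this expectation to the event in (2) and take logarithms. ∎

*Proof of Theorem 4.2.* On bounded sets, $g$ and $h$ are uniform limits of networks of fixed depth and bounded norm. For smooth maps this follows from Lemma 4.3 after a cutoff. Piecewise linear maps are represented exactly (Arora et al., 2018). In bounding $\inf\mathcal L_n$, we may therefore use $g$ and $h$ at cost $O(1)$, leaving $L'=L-O(1)$ layers between them.

*Analog code.* Passing $g(X)$ through $k$ parallel chains gives

$$\inf\mathcal L_n\le\lambda(kL+C). \tag{4}$$

So every near-minimizer has $\|\theta\|^2\le kL+C$ and, for large $L$, training error at most $\lambda L^2$.

*Digital code.* Split the coordinates of $g(X)/\sqrt\lambda$ into groups of size at most $p$. Apply Lemma 2.1 to each group under the empirical distribution, with $\delta=\lambda$ and a box containing the data, so that $q_j=O(\lambda^{-1/2})$.

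Since $h$ is Lipschitz on bounded sets, the training error is $O(\lambda)$. The cost per layer of one group is at most

$$(C\lambda^{-p-1})^{2/L'}=e^{2\beta(p+1)}+o(1).$$

Taking $p=\lceil1/(2\beta)\rceil$ gives at most $1+2\beta k$ groups, each of cost at most $e^{1+4\beta}+o(1)$ per layer. Packing just one pair, and sending the other coordinates in analog form, gives $k-2+e^{6\beta}+o(1)$.

*Memorization.* Let $r=\lceil18\log\gamma\rceil$. If $r>k$, the third upper bound follows from the first. Otherwise, let $Z$ consist of the first $r$ coordinates of $g(X)$.

By (A2) and the Lipschitz property of $h$, the law of $g(X)$ gives mass $O(\delta^k)$ to balls of radius $\delta$. It has bounded support, so covering a slab by $O(\delta^{r-k})$ balls gives $\mathbb P(|Z-z|\le\delta)\le C\delta^r$. With probability $1-O(1/n)$, the samples $z_i$ are therefore separated by $\delta=n^{-3/r}$.

Take a smooth function $\psi$ supported in the ball of radius $\frac12$, with $\psi(0)=1$. The function

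$$u(z)=\sum_i y_i\,\psi\Big(\frac{z-z_i}{\delta}\Big)$$

interpolates the data, and its terms have disjoint supports. For $s=\lfloor r/2\rfloor+3$,

$$\|u\|_{H^s}\le C\sqrt n\,\delta^{r/2-s}\le CK,\qquad K=n^{1/2+9/r}.$$

Multiply the code $Z$ by $K^{1/L'}$ in each middle layer. Then decode with a network from Lemma 4.3 whose first weight matrix has been divided by $K$. By (a), the decoder costs $O(1)$, and the error is arbitrarily small. The cost per layer is

$$r\gamma^{1+18/r}+o(1)\le e\gamma(1+18\log\gamma)+o(1).$$

*Lower bounds.* With probability tending to one, the sample variance of $Y$ is bounded below, while the training error tends to zero. So $\mathrm{Lip}(f_\theta)$ is bounded below, and (a) gives $\|\theta\|^2/L\ge1-o(1)$.

Now fix $c$ with $1\le c<\min\{kbe^{1-b},\gamma/e\}$. Choose $0<\alpha<b$ with $k\alpha e^{1-\alpha}>c$. Then $\alpha<\beta$ and $ce^\alpha<\gamma$. By Lemma 4.4, a near-minimizer with $\|\theta\|^2\le cL$ would satisfy (2). Taking all $\tau_\ell=\alpha$ in (3) and using (1) would give

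$$e^{\alpha-1}cL\ge k\alpha L-C,$$

which is false for large $L$. ∎

### 4.3 The weights at a minimum

A norm of $kL$ does not by itself force any layer to have rank $k$. We obtain this from the cases of near equality in (3). A *$k$-frame* is a matrix with $k$ orthonormal columns. We pad narrow layers with zero neurons so that all widths are at least $k$.

**Theorem 4.6 (Frame Theorem).** *Let $\beta>1$ and $\gamma>ek$. With probability tending to one, every near-minimizer has $\big|\|\theta\|^2-kL\big|\le C$, and there are $k$-frames $U_0,\dots,U_L$ such that*

$$\sum_{\ell=1}^L\big\|W_\ell-U_\ell U_{\ell-1}^\top\big\|^2\le C .$$

The bound does not grow with the depth. All but $C/\varepsilon^2$ layers have $k$ singular values within $\varepsilon$ of one, and all other singular values at most $\varepsilon$. Moreover, each layer approximately reads the code with the transpose of the frame in which the previous layer wrote it. This is a nonlinear counterpart of the Transpose Theorem of Kunin et al. (2019).

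*Proof.* Choose $0<\eta\le\frac1{10}$ and $c>k$ such that $\alpha=1+\eta$ satisfies $\alpha<\beta$ and $ce^\alpha<\gamma$. By (4) and Lemma 4.4, inequality (3) holds for all choices of $\tau_\ell\in[1-\eta,1+\eta]$. Taking all $\tau_\ell=1$, and using (1) and (4), gives the claim about $\|\theta\|^2$.

*Singular values.* For a matrix $W$ with singular values $s_1\ge s_2\ge\cdots$, put

$$\Delta_j(W)=\sum_{i\le j}(s_i-1)^2+\sum_{i>j}s_i^2 .$$

Let $r$ be the number of $i$ with $s_i^2>1/e$, and let $\tau=1+\eta\operatorname{sign}(k-r)$.

If $s^2>1/e$, then $\tau+2s-2>0$. Since $\log s\le s-1$,

$$(\tau+\log s^2)_+\le\tau+2s-2=(\tau-1)+s^2-(s-1)^2 .$$

If $s^2\le1/e$, then $(\tau+\log s^2)_+$ is at most $\eta$, and it vanishes unless $s^2>e^{-1.1}>2\eta$. So it is at most $s^2/2$.

Sum these bounds over the singular values and use $\Delta_k\le2\Delta_r+2|r-k|$:

$$H_\tau(W)-k\tau\le\|W\|^2-k-\eta|r-k|-\tfrac12\Delta_r(W)\le\|W\|^2-k-\tfrac\eta2\Delta_k(W).$$

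Make this choice of $\tau$ separately in every layer. Then (3) and (4) give

$$\sum_\ell\Delta_k(W_\ell)\le C. \tag{5}$$

*Alignment.* Obtain $E_\ell$ from $W_\ell$ by replacing its top $k$ singular values with one and the others with zero. Let $N_\ell=I-E_\ell^\top E_\ell$, the orthogonal projection onto the kernel of $E_\ell$. Then

$$\|W_\ell N_\ell\|^2\le\|W_\ell-E_\ell\|^2=\Delta_k(W_\ell).$$

For two inputs to a ReLU layer, put $v=z-z'$ and $a=\rho(z)-\rho(z')$. Each $a_j$ lies between $0$ and $v_j$, so $|a|^2+|v-a|^2\le|v|^2$. For any orthogonal projection $N$, Cauchy–Schwarz gives $|Nv|^2\le3(\frac12|Na|^2+|v-a|^2)$. Together these yield

$$|a|^2-\tfrac12|Na|^2\le|v|^2-\tfrac13|Nv|^2 .$$

For $2\le\ell\le L$, define $A_\ell=(I-N_\ell/3)^{1/2}$ and $B_\ell=(I-N_\ell/2)^{1/2}$. The last inequality says that $B_\ell\circ\rho\circ A_\ell^{-1}$ is 1-Lipschitz. Set $B_1=I$, $A_{L+1}=I$ and $N_{L+1}=0$.

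The same function $f_\theta$ is now a network with 1-Lipschitz activations and weights $\widetilde W_\ell=A_{\ell+1}W_\ell B_\ell^{-1}$. Since $I\preceq B_\ell^{-2}\preceq I+N_\ell$,

$$\|\widetilde W_\ell\|^2\le\|W_\ell\|^2+\Delta_k(W_\ell)-\tfrac13\|N_{\ell+1}W_\ell\|^2 .$$

Proposition 4.5 applies to this network too. With (1), it gives $\sum_\ell\|\widetilde W_\ell\|^2\ge kL-C$. By (4) and (5), we conclude that $\sum_\ell\|N_{\ell+1}W_\ell\|^2\le C$, and hence

$$\sum_\ell\|N_{\ell+1}E_\ell\|^2\le C. \tag{6}$$

*Frames.* Let $U_0$ span the row space of $E_1$. Suppose $U_{\ell-1}$ spans the row space of $E_\ell$. Then $V=E_\ell U_{\ell-1}$ is a frame, and $E_\ell=VU_{\ell-1}^\top$.

If $\ell=L$, set $U_L=V$. Otherwise, let $U_\ell$ be a frame nearest to $V$ among those spanning the row space of $E_{\ell+1}$. In terms of the principal angles $\omega_i$ between the two subspaces,

$$\|V-U_\ell\|^2=2\sum_i(1-\cos\omega_i)\le2\sum_i\sin^2\omega_i=2\|N_{\ell+1}E_\ell\|^2 .$$

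The theorem follows from (5) and (6). ∎

The proof uses near-minimality only through the bound $\mathcal L_n(\theta)\le\lambda(kL+C)$. For piecewise linear $g$ and $h$, the analog code attains this bound at a fixed width, with biases of bounded total norm. In that case the Frame Theorem holds for global minimizers at every width above a constant, and also when biases are penalized.

## 5. Implications

### 5.1 PCA

Suppose that $X$ is Gaussian and has no eigenvalue in the interval $(\lambda,\lambda e^L)$. Let $k$ eigenvalues exceed $\lambda$. Taking $t=\lambda/L$ in Theorem 3.1 gives

$$\mathcal L\ge\lambda k\big(L-\log(1+L)\big)+\Big(\frac{L}{L+1}-Le^{-L}\Big)\sum_{i>k}\sigma_i^2 .$$

Projection onto the top $k$ principal directions has loss $\lambda kL+\sum_{i>k}\sigma_i^2$. So no nonlinear network of any width improves on PCA by more than a factor $1+O(\log L/L)$.

Inside that interval, PCA can be far from optimal. Take $\Sigma=I_m$, $m\ge L$ and $\lambda=1/L$. A deep linear network whose product has singular values $s_i$ has loss at least

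$$\sum_i\big[(1-s_i)^2+s_i^{2/L}\big]\ge m/4,$$

by the Schatten formula for its cost (Dai et al., 2021). By Theorem 4.1, the optimal ReLU loss is $O(m\log L/L)$. A near-optimal ReLU network thus explains almost all the variance of $m$-dimensional data, although its average layer has only $O(m\log L/L)$ singular values above $\frac12$. Weights of low effective rank need not indicate low-dimensional data.

### 5.2 The choice of depth

Recovering the dimension limits the depth in two separate ways.

- *Regularization.* Given enough samples, recovery holds for $\beta>1$. It fails for $\beta\le1/9$, for every $k\ge2$ and every $\gamma$. The critical depth is therefore between $\log(1/\lambda)$ and $9\log(1/\lambda)$, whatever the dimension.
- *Samples.* For $\beta>1$, recovery holds when $\gamma>ek$. It fails when $\gamma\le k/(50(1+\log k))$. The critical depth is therefore $(1+o(1))\log n/\log k$, where $L\to\infty$ first and then $k\to\infty$.

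Our lower bounds apply to any network with small training error. In the recovery regime, they also exclude local minima that fit the data to within $\lambda L^2$ while keeping $\|\theta\|^2/L$ below $k$ by a fixed margin.

### 5.3 The information bottleneck

Jacot (2023b) suggested that the bottleneck created by weight decay may be related to the information bottleneck of Tishby & Zaslavsky (2015). The proof of Proposition 3.2 gives a precise relation:

$$\Phi_t(f_\theta(X))\le\Phi_{te^L}(X)+\|\theta\|^2 .$$

The information in the output at a fine scale exceeds the information in the input at a coarse scale by at most the squared weight norm. This holds for deterministic networks of any width and, by truncating the network, for every hidden layer.

## 6. Conclusion

Kunin et al. (2019) showed that weight decay in a linear autoencoder acts as a noise level. In a nonlinear network of depth $L$, it acts as a window of noise levels of logarithmic length $L$. The network pays for the information in this window, and it recovers the intrinsic dimension when the data look $k$-dimensional throughout the window and are too numerous to memorize.

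Several questions remain. We have not found the exact critical value of $\beta$, nor removed the logarithm in the memorization bound. The Frame Theorem assumes a global chart, and our digital and memorizing networks may have width exponential in $L$. Our results describe the minima of the loss, and do not show that gradient descent reaches them.

## Appendix: Deferred Proofs

**Proof of Lemma 3.3.** Work in centered principal coordinates. Put $v_i=\max\{\sigma_i^2,t\}$ and $\nu_*=\mathcal N(0,\operatorname{diag}(v_i-t))$. Then

$$\Lambda_t^{\nu_*}(x)=\sum_i\big[\log(v_i/t)+x_i^2/v_i\big],$$

whose mean is $\sum_i\varphi(\sigma_i^2/t)$.

For any $z$, the expectation

$$\mathbb E\exp\Big(\tfrac12\Lambda_t^{\nu_*}(X)-\frac{|X-z|^2}{2t}\Big)$$

factors over the coordinates. The $i$th factor equals $1$ if $\sigma_i^2\ge t$. Otherwise it equals $\exp\big(z_i^2(\sigma_i^2-t)/2t^2\big)\le1$.

Integrating over $z\sim\nu$ gives $\mathbb E\exp\big(\frac12(\Lambda_t^{\nu_*}-\Lambda_t^\nu)(X)\big)\le1$ for every $\nu$. By Jensen's inequality, $\nu_*$ is optimal. ∎

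**Proof of Lemma 4.3.** On the ball of radius $R$, the function $\cos(\omega\cdot z+b)$ depends on one coordinate. Its first and second derivatives in that coordinate are bounded by $|\omega|$ and $|\omega|^2$. Its piecewise linear interpolants are therefore shallow networks with $P\le|\omega|+2R|\omega|^2$.

Approximating the Fourier inversion integral by finite sums shows that $u$ is a uniform limit of shallow networks with

$$P\le C\int(1+|\omega|^2)\,|\hat u(\omega)|\,d\omega .$$

By Cauchy–Schwarz, this is at most $C\|u\|_{H^s}$ when $s>r/2+2$. ∎

**Proof of Lemma 4.4.** We use Theorem 2 of Golowich et al. (2018) in the following form. Consider real-valued ReLU networks of depth $L$ without biases, on inputs in $[-1,1]^d$. Suppose every row of every hidden weight matrix has $\ell_1$ norm at most $1$, and the output row has $\ell_1$ norm at most $B$. Whatever the widths, this class has Rademacher complexity at most $2B\sqrt{(L+1+\log d)/n}$.

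We first bound the biases. Let $|X|\le R$ and $P_\ell=\prod_{j\le\ell}\|W_j\|$, and write $z_\ell(x)$ for the preactivations. On the ball of radius $R$, a hidden neuron of layer $\ell$ with weight row $w$ has preactivation within $v=R|w|P_{\ell-1}$ of its value at zero.

If the value at zero exceeds $v$, the neuron is always active. Lower its bias until that value is $v$, and compensate in the next layer's bias. If the value is below $-v$, the neuron is always inactive, and we raise the value to $-v$. Doing this layer by layer preserves $f_\theta$ on the ball. It ensures that $|z_\ell(0)|\le RP_\ell$, and hence $|b_\ell|\le2RP_\ell$, for $\ell<L$. The targets and the training error are bounded, so $f_\theta$ is bounded at some sample. This gives $|b_L|\le C(1+P_L)$.

Define vectors $\pi_0=(R,\dots,R)$ and

$$\pi_{\ell,j}=\sum_i|(W_\ell)_{ji}|\,\pi_{\ell-1,i}+|b_{\ell,j}| .$$

Then $|\pi_\ell|\le\|W_\ell\||\pi_{\ell-1}|+|b_\ell|$. Since $P_L\le c^{L/2}$ and $c\ge1$, we obtain $|\pi_L|\le B:=CLc^{L/2}$.

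Delete the hidden neurons with $\pi_{\ell,j}=0$, which vanish identically. Divide each remaining hidden neuron by $\pi_{\ell,j}$, and add a neuron of constant value one to each hidden layer. Every coordinate of $f_\theta$ now belongs to the class above, with input $(x/R,1)$.

Put $\varepsilon=e^{-\alpha L/2}/\sqrt{m'}$. For each output coordinate $j$, consider the loss

$$\min\{1,\ |f_\theta(x)_j-y_j|/\varepsilon\}.$$

Its sample mean is at most $L\sqrt\lambda/\varepsilon$, which tends to zero because $\alpha<\beta$. Now apply symmetrization, contraction and the bounded differences inequality. With probability tending to one, uniformly over the class, the population mean exceeds the sample mean by at most

$$\frac{CB}{\varepsilon}\sqrt{\frac Ln}+n^{-1/4}\le CL^{3/2}\Big(\frac{ce^\alpha}{\gamma}\Big)^{L/2}+n^{-1/4}=o(1).$$

Hence $\mathbb P(|f_\theta(X)_j-Y_j|\ge\varepsilon)=o(1)$ uniformly in $\theta$. A union bound over $j$ gives (2). ∎

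## References

Achille, A. and Soatto, S. Emergence of invariance and disentanglement in deep representations. *JMLR*, 2018.

Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

Dai, Z., Karzand, M., and Srebro, N. Representation costs of linear neural networks: analysis and design. *NeurIPS*, 2021.

Goldfeld, Z., et al. Estimating information flow in deep neural networks. *ICML*, 2019.

Golowich, N., Rakhlin, A., and Shamir, O. Size-independent sample complexity of neural networks. *COLT*, 2018.

Hinton, G. E. and van Camp, D. Keeping the neural networks simple by minimizing the description length of the weights. *COLT*, 1993.

Jacot, A. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023a.

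Jacot, A. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. *NeurIPS*, 2023b.

Kamber, A. and Parhi, R. On the loss landscape geometry of regularized deep matrix factorization: uniqueness and sharpness. arXiv:2603.27072, 2026.

Klusowski, J. M. and Barron, A. R. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inf. Theory*, 2018.

Kunin, D., Bloom, J. M., Goeva, A., and Seed, C. Loss landscapes of regularized linear autoencoders. *ICML*, 2019.

Kvalheim, M. D. and Sontag, E. D. Why should autoencoders work? arXiv:2310.02250, 2023.

Nair, G. N. and Evans, R. J. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 2004.

Ongie, G. and Parhi, R. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

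Rose, K. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inf. Theory*, 1994.

Ruelle, D. An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.*, 1978.

Shannon, C. E. Communication in the presence of noise. *Proc. IRE*, 1949.

Timor, N., Vardi, G., and Shamir, O. Implicit regularization towards rank minimization in ReLU networks. *ALT*, 2023.

Tipping, M. E. and Bishop, C. M. Probabilistic principal component analysis. *J. R. Stat. Soc. B*, 1999.

Tishby, N. and Zaslavsky, N. Deep learning and the information bottleneck principle. *IEEE Information Theory Workshop*, 2015.
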